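# The Exact Overlap of Concepts Required for Consistent Sobolev Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rules of a fuzzy system must be allowed to fire at once in order to learn a function of $n$ variables together with its derivatives up to order $m\ge1$. When the concepts are fixed before the noisy outputs are seen, the answer is exactly $\binom{n+m}{m}$ for convergence in $W^{m,p}$, $p<\infty$, and exactly $\binom{n+m}{m}+n$ for uniform convergence. Below these thresholds some monomial stays at a fixed distance from all models, however large the rule base. At the thresholds, smooth concepts with shrinking supports suffice, and in the uniform case an explicit estimator attains minimax rates. If the concepts must be products of one-dimensional membership functions, $\binom{n+m+1}{m+1}$ active rules suffice, against $(m+2)^n$ for a spline grid.

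*Key words:* Fuzzy system models, Nonparametric regression, Sobolev norms, Partitions of unity, Lebesgue covering theorem.

## 1 Introduction

Fuzzy systems approximate continuous functions arbitrarily well [11], and with suitable membership functions they approximate derivatives too [4, 12, 16, 20]. Ferrari-Trecate and Rovatti [5] carried this theory over to noisy data, proving that a Mamdani model with one rule per sample is consistent in a Sobolev norm. Their concepts have a fixed width and never vanish, so every rule fires at every input. They regard this overlap as the key to recovering derivatives.

Overlap has a price. The number of rules firing at an input is the number that must be evaluated to compute the output, and the number that must be read to explain it. It is therefore natural to ask how much overlap is really needed. For function values the classical answer is $n+1$, which comes from Lebesgue's covering theorem. We give the answer for derivatives of every order.

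Let $R=\binom{n+m}{m}$ be the number of partial derivatives of order at most $m$. A dimension count, familiar from the theory of splines of minimal support [7, Theorem 1], shows that at least $R$ basis functions must be active. B-splines meet this bound for $n=1$. Piecewise-linear systems meet it for $m=1$ in integral norms [16].

In general the known constructions need more:

- Tensor-product B-splines, used as membership functions in [20], have overlap $(m+1)^n$ in $W^{m,p}$ and $(m+2)^n$ in $\mathcal C^m$.
- The partition of unity method [14], applied to a cover of multiplicity $n+1$, gives $(n+1)R$.
- The lowest-order $W^{m,2}$ virtual elements of [2] have $(n+1)\binom{n+m-1}{m-1}$ functions per simplex, which exceeds $R$ when $n,m\ge2$. The polynomial elements of [8] need degree $2^n(m-1)+1$.

The elements of Wang and Xu [19] have only $R$ functions per simplex for $m\le n$, but they are nonconforming: for $m\ge2$ they do not lie in $W^{m,2}$. Minimal supports within particular bivariate spline spaces are studied in [3].

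Our main result is that consistent regression in $W^{m,p}$, $p<\infty$, is possible if and only if $R$ rules may fire at once, while uniform convergence of the same derivatives is possible if and only if $R+n$ may. The lower bounds assume nothing about the shape, size or number of the concepts. The additional $n$ rules are forced by topology. The upper bounds use concepts with shrinking supports, so derivative estimation requires a fixed amount of overlap but no non-locality. To our knowledge, the uniform threshold was not known for any $n\ge2$, $m\ge1$, nor the integral one for any $n,m\ge2$.

Several ingredients are classical. Staggered layers of boxes go back to Lebesgue (see [9]), Kolmogorov [10] and Ostrand [15], and they underlie the CMAC network [1]. Enforcing polynomial reproduction by a pointwise linear system is the idea of moving least squares [13], and the passage from reproduction to convergence follows Strang and Fix [18]. The new steps are a two-point obstruction derived from the covering theorem, a way of changing one coefficient per coordinate direction at a time with nonnegative weights, and a moving polynomial basis that frees one rule near each cell wall.

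Section 2 fixes the setting. Section 3 introduces the estimator, states the results and gives an example. The proofs are in the Appendices.

## 2 Preliminaries

Let $n,m\ge1$ and $C=[0,1]^n$. An unknown function $f:C\to\mathbb R$ is observed through
$$y_i=f(x^{(i)})+e_i,\qquad i=1,\dots,N,$$
where the $e_i$ are independent centered Gaussian variables of variance $\sigma^2$. The symbol $\mathrm E$ denotes expectation over the noise. We use the two sampling schemes of [5].

**Assumption 1.** The points $x^{(i)}$ form a uniform grid in $C$.

**Assumption 2.** The points $x^{(i)}$ are the first $N$ terms of a sequence of independent uniform points of $C$, independent of the noise.

Let $\mathbb P_m$ be the space of polynomials of total degree at most $m$ in $\xi=(\xi_1,\dots,\xi_n)$. Its dimension is $R=\binom{n+m}{m}$. We put
$$\|f\|_{m,p}=\sum_{|\alpha|\le m}\|D^\alpha f\|_{L^p(C)},\qquad |\alpha|=\alpha_1+\dots+\alpha_n,$$
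and write $X_p=W^{m,p}(C)$ for $1\le p<\infty$ and $X_\infty=\mathcal C^m(C)$. For $f\in\mathcal C^m(C)$, $\omega_f$ is the largest of the moduli of continuity of the derivatives of order $m$.

We use the following form of Lebesgue's covering theorem [9, Chapter IV]. It is usually stated for closed sets; the open version follows by shrinking the cover.

**Proposition 1.** *If finitely many relatively open sets cover $C$ and no point lies in more than $n$ of them, then one of them meets two opposite faces of $C$.*

### 2.1 Rule bases and their overlap

**Definition 1.** A *rule base* is a finite family $\mathcal B=\{\mu_i\}$ of continuous truth functions (concepts) $\mu_i:C\to[0,1]$ with positive sum. Its *models* are the functions
$$h(x)=\frac{\sum_i\beta_i\mu_i(x)}{\sum_i\mu_i(x)},\qquad \beta_i\in\mathbb R,$$
which form a linear space $V(\mathcal B)$. Its *overlap* is $\max_{x\in C}\#\{i:\mu_i(x)>0\}$, and its *width* is the largest diameter of the support of a concept. It is *smooth* if all $\mu_i$ are $\mathcal C^\infty$, and *of product type* if each $\mu_i$ is a product of one-dimensional membership functions.

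A common positive factor does not change the models, so we ignore the bound $\mu_i\le1$ in constructions.

**Definition 2.** A *fuzzy estimator* consists of rule bases $\mathcal B_N$ and models $\hat h_N\in V(\mathcal B_N)$. The rule base may depend on the sample points but not on the outputs $y_i$. The consequents $\beta_i$ are arbitrary measurable functions of all the data. The estimator is *$p$-consistent* if $V(\mathcal B_N)\subset X_p$ and, for every $f\in\mathcal C^m(C)$,
$$\lim_{N\to\infty}\mathrm E\,\|\hat h_N-f\|_{m,p}^2=0 .$$
Under Assumption 2 the limit is required with probability one.

The estimator of [5] is a fuzzy estimator with overlap $N$. Some independence between concepts and target is needed for the question to make sense, since any given $f$ with values in $[0,1]$ is a model of the two concepts $f$ and $1-f$.

### 2.2 Layers of bricks

Fix an integer $K\ge1$. A *gap system* is a sequence of intervals $G_l=[g_l^-,g_l^+]$, $l\in\mathbb Z$, with $g_l^-<g_l^+<g_{l+1}^-$ and $G_{l+K}=G_l+1$. The *regular* gaps are $G_l=[(l+\frac13)/K,(l+\frac23)/K]$. The next result provides $R$ partitions of unity, called *layers*, whose transitions avoid one another.

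**Proposition 2.** *For every gap system there are smooth functions $\chi_{j,l}\ge0$ on $\mathbb R^n$, $1\le j\le R$, $l\in\mathbb Z^n$, such that:*

*a. $\sum_l\chi_{j,l}=1$ for each $j$, and $\chi_{j,l+K\nu}(x+\nu)=\chi_{j,l}(x)$ for $\nu\in2\mathbb Z^n$;*

*b. $\chi_{j,l}$ is a product of one-dimensional functions, and $\{\chi_{j,l}>0\}$ is an open box contained in $\prod_i(g^-_{l_i-1},g^+_{l_i})$;*

*c. at most $R+d(x)$ of the functions are positive at $x$, where $d(x)$ is the number of coordinates of $x$ lying in a gap.*

## 3 Fuzzy Regression and the Overlap Thresholds

Choose a basis $b_1,\dots,b_R$ of $\mathbb P_m$ with $\sum_jb_j=1$ and $b_j(0)=1/R$. For instance, take $1/R+\xi^\alpha$ for $0<|\alpha|\le m$, together with $1/R-\sum_{0<|\alpha|\le m}\xi^\alpha$. For $s\in\mathbb R^n$ let $b_j^s(\xi)=b_j(\xi-s)$, and let $\lambda_j^s(q)$ be the $j$-th coordinate of $q\in\mathbb P_m$ in this basis. Using regular gaps, define weights $w_1(x),\dots,w_R(x)$ by the linear system
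$$\sum_{j=1}^R w_j(x)\sum_{l\in\mathbb Z^n}\chi_{j,l}(x)\,\lambda_j^{l/K}(q)=q(x)\qquad\text{for all }q\in\mathbb P_m. \tag{1}$$
Appendix B shows that, for $K$ large, (1) has a unique solution, which is smooth and positive. Fix such a $K$. Since $\lambda_j^s(1)=1$, the functions $\varphi_{j,l}=w_j\chi_{j,l}$ sum to one.

**Definition 3.** Let $1/\tau$ be a positive integer and divide $C$ into closed cubic *cells* of side $\tau$. Let $\hat q_Q\in\mathbb P_m$ be a least-squares fit to the data in the cell $Q$. For each $(j,l)$ such that $\varphi_{j,l}(\cdot/\tau)$ is not identically zero on $C$, fix a cell $Q(j,l)$ on which it is not identically zero. The *Layered Fuzzy (LF) estimate* is
$$\hat h_N(x)=\sum_{j,l}\beta_{j,l}\,\varphi_{j,l}(x/\tau),\qquad \beta_{j,l}=\lambda_j^{l/K}\big(\hat q_{Q(j,l)}(\tau\,\cdot)\big).$$

Its rule base is smooth and has $O(\tau^{-n})$ rules, width $O(\tau)$, and overlap at most $R+n$. This overlap is the least possible for uniform convergence. More precisely, set
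$$R_p=\binom{n+m}{m}\quad(1\le p<\infty),\qquad R_\infty=\binom{n+m}{m}+n .$$

**Theorem 1.** *Let $n,m\ge1$ and $1\le p\le\infty$, and let Assumption 1 or 2 hold. A $p$-consistent fuzzy estimator whose rule bases have overlap at most $k$ exists if and only if $k\ge R_p$.*

*For $k=R_p$ the rule bases can be taken smooth, with widths tending to zero. For $k=\binom{n+m+1}{m+1}$ they can in addition be taken of product type.*

Theorem 1 rests on a deterministic statement and a statistical one.

**Theorem 2.** *Let $n,m\ge1$ and $1\le p\le\infty$.*

*a. There is $c_0=c_0(n,m)>0$ such that every rule base with $V(\mathcal B)\subset X_p$ and overlap less than $R_p$ satisfies*
$$\max_{|\gamma|\le m+1}\ \inf_{h\in V(\mathcal B)}\|h-\xi^\gamma\|_{m,p}\ge c_0 .$$

*b. Let $F\subset\mathcal C^m(C)$ be a finite-dimensional space and $\varepsilon>0$. There are a smooth rule base $\mathcal B$, of overlap at most $R_p$ and width less than $\varepsilon$, and a linear map $S:F\to V(\mathcal B)$ such that*
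$$\|Sf-f\|_{m,p}\le\varepsilon\|f\|_{m,\infty}\qquad\text{for all }f\in F .$$

*c. Point (b) holds with a rule base of product type if $R_p$ is replaced by $\binom{n+m+1}{m+1}$.*

**Theorem 3.** *Let $\tau=\tau_N\to0$ with $N\tau^{n+2m}/\log N\to\infty$.*

*a. Under Assumption 1, for all large $N$, all $f\in\mathcal C^m(C)$ and $0\le a\le m$, the LF estimate satisfies*
$$\mathrm E\,\|\hat h_N-f\|_{a,\infty}^2\le c\,\tau^{-2a}\Big(\tau^{2m}\omega_f(\tau)^2+\frac{\sigma^2\log N}{N\tau^n}\Big), \tag{2}$$
*where $c$ does not depend on $f$, $\sigma$, $N$ or $\tau$.*

*b. Under Assumption 2, the same holds with probability one.*

Suppose that $f$ has Hölder smoothness $r\in(m,m+1]$ and take $\tau\asymp(\log N/N)^{1/(2r+n)}$. Then (2) gives the error $(\log N/N)^{(r-a)/(2r+n)}$ for the derivatives of order $a$. This is Stone's optimal uniform rate among all estimators [17], so minimal overlap costs nothing in rate on these classes.

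The LF rules can also be read one at a time. The proofs show that each consequent approaches the values of $f$ on the support of its concept. They also show that $w_j\to1/R$ uniformly as $K\to\infty$, so each concept is a product of one-dimensional membership functions up to a nearly constant factor.

The proof of Theorem 2(a) uses neither positivity nor normalization. It therefore applies equally to splines, finite elements and meshfree bases. Conversely, Theorem 2(b) applies to the range of any estimator that is linear in the data and takes values in $\mathcal C^m(C)$. Such an estimator can be replaced by one of overlap $R_p$ with arbitrarily small loss.

The norm used in [5] contains all mixed derivatives with $\max_i\alpha_i\le m$. There are $(m+1)^n$ of them, and tensor-product B-splines already meet this dimension count. For the norms considered here the spline grid is far from optimal:

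| $(n,m)$ | exact, $p<\infty$ | exact, uniform | sufficient, product type | $\mathcal C^m$ spline grid |
|---|---|---|---|---|
| $(2,1)$ | 3 | 5 | 6 | 9 |
| $(3,2)$ | 10 | 13 | 20 | 64 |
| $(10,1)$ | 11 | 21 | 66 | 59049 |
| $(10,2)$ | 66 | 76 | 286 | 1048576 |

As an example, let $n=2$ and $m=1$. Take for $b_1,b_2,b_3$ the barycentric coordinates of an equilateral triangle with vertices $u_j$ on the unit circle. Then $\lambda_j^s(q)=q(s+u_j)$, and (1) says that the $w_j(x)$ are the barycentric coordinates of $x$ in the triangle with vertices
$$u_j+\sum_l\chi_{j,l}(x)\,l/K,\qquad j=1,2,3 .$$
For $K=2$ these vertices lie within $\sqrt2/3$ of $x+u_j$. This is less than the inradius $1/2$, so the weights are positive. The resulting system learns gradients uniformly with at most five active rules. By Theorem 1, no system with four can do so.

## 4 Conclusions

Learning $m$ derivatives requires one active rule per partial derivative, and uniform convergence requires exactly one more per input variable. These numbers do not depend on the sample size or on the accuracy sought.

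The results concern active rules; the total number of rules still grows exponentially with $n$. For $p<\infty$ and for product-type concepts, our constructions may use large consequents, and we have not optimized their rule count. The exact threshold within the product-type class remains open for $n\ge2$. It lies between $R_p$ and $\binom{n+m+1}{m+1}$.

## Appendix A

This Appendix proves the lower bounds. We write $Jf(x)=(D^\alpha f(x))_{|\alpha|\le m}\in\mathbb R^R$ for the jet of $f$ at $x$, and measure jets in the $\ell^1$ norm.

**Lemma 1.** *Let $a_1,\dots,a_L:C\to[0,\infty)$ be continuous and put $A(x)=\{i:a_i(x)>0\}$. Suppose that $R\le|A(x)|\le R+n-1$ for all $x$. Then there are points $x,x'$ on opposite faces of $C$ with $|A(x)\cup A(x')|\le R+n-1$.*

*Proof.* For an integer $M\ge1$ and an index set $I$ with $R\le|I|\le R+n-1$, put
$$W_I^M=\Big\{x\in C:\ \min_{i\in I}a_i(x)>M\max_{i\notin I}a_i(x)\Big\},$$
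an empty maximum being zero. These sets are relatively open. They cover $C$, because $x\in W^M_{A(x)}$.

Distinct sets $I,I'$ of equal size give disjoint sets $W_I^M,W_{I'}^M$. Indeed, at a common point, indices $i\in I\setminus I'$ and $i'\in I'\setminus I$ would satisfy $a_i>a_{i'}>a_i$. Only $n$ sizes occur, so no point lies in more than $n$ of the sets.

By Proposition 1, some $W^M_{I_M}$ contains points $x_M,x_M'$ on opposite faces. Along a subsequence, $I_M=I$ is constant and the points converge to $x,x'$ on opposite faces. For $i\notin I$, both $a_i(x_M)$ and $a_i(x'_M)$ are $O(1/M)$. Hence $A(x)\cup A(x')\subset I$. $\square$

**Lemma 2.** *If $x\ne x'$, the map $q\mapsto(Jq(x),Jq(x'))$ has rank at least $R+n$ on $\mathbb P_{m+1}$.*

*Proof.* Let $\ell$ be affine with $\ell(x)=0$ and $\ell(x')=1$. Consider $q=q_0+\ell^mg$, where $q_0\in\mathbb P_m$ and $g$ is affine with $g(x)=0$. The pairs $(q_0,g)$ form a space of dimension $R+n$.

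If $Jq(x)=0$, then $q_0=0$, because $\ell^mg$ has zero jet at $x$. If also $Jq(x')=0$, then $g$ and its gradient vanish at $x'$, because $\ell(x')\ne0$ and $m\ge1$. Hence $g=0$. $\square$

**Proof of Theorem 2(a).** Take arbitrary $h_\gamma\in V(\mathcal B)$, $|\gamma|\le m+1$, and put
$$\Delta(x)=\sum_\gamma|J(h_\gamma-\xi^\gamma)(x)| .$$
Let $\phi_i=\mu_i/\sum_{i'}\mu_{i'}$ and $A(x)=\{i:J\phi_i(x)\ne0\}$.

The matrices with columns $J\xi^\gamma(x)$, $x\in C$, form a compact set of matrices of rank $R$. This set has positive distance from the closed set of matrices of smaller rank. The matrix with columns $Jh_\gamma(x)$ has rank at most $|A(x)|$. So, for some $c_1=c_1(n,m)>0$,
$$|A(x)|<R\ \Longrightarrow\ \Delta(x)\ge c_1. \tag{3}$$
By Lemma 2, the same argument applies to the stacked jets at two points on opposite faces. After decreasing $c_1$, for all such points
$$|A(x)\cup A(x')|<R+n\ \Longrightarrow\ \Delta(x)+\Delta(x')\ge c_1. \tag{4}$$

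*The case $p<\infty$.* The gradient of a $W^{1,1}$ function vanishes almost everywhere on its zero set [6, Lemma 7.7]. Applying this $m$ times shows that $J\phi_i=0$ almost everywhere on $\{\phi_i=0\}$. Thus $|A(x)|<R$ almost everywhere. Integrating (3) gives
$$\sum_\gamma\|h_\gamma-\xi^\gamma\|_{m,p}\ge\sum_\gamma\|h_\gamma-\xi^\gamma\|_{m,1}\ge c_1 .$$

*The case $p=\infty$.* Fix $x$. By continuity, the jets $J\phi_i$, $i\in A(x)$, are nonzero on a relatively open neighborhood $U$ of $x$. Each set $\{\phi_i\ne0\}\cap U$, $i\in A(x)$, is therefore open and dense in $U$, so these sets have a common point. Hence $|A(x)|$ does not exceed the overlap, which is at most $R+n-1$.

If $|A(x)|<R$ at some point, (3) applies. Otherwise Lemma 1, with $a_i=|J\phi_i|$, provides two points to which (4) applies. In both cases $\sum_\gamma\|h_\gamma-\xi^\gamma\|_{m,\infty}\ge c_1/2$.

The $h_\gamma$ were arbitrary, so the claim follows on dividing by the number of monomials. $\square$

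## Appendix B

This Appendix constructs the concepts, starting in one dimension.

Given a gap system and a finite set of *colors* $\kappa$, choose pairwise disjoint nondegenerate compact intervals $G_l^\kappa\subset G_l$. Let $H_l^\kappa$ be smooth, equal to $0$ to the left of $G_l^\kappa$, strictly increasing on it, and equal to $1$ to its right. Make these choices so that $H^\kappa_{l+K}(t+1)=H^\kappa_l(t)$. For each color, the functions
$$\theta_l^\kappa=H_{l-1}^\kappa-H_l^\kappa,\qquad l\in\mathbb Z,$$
form a partition of unity. At every $t\in\mathbb R$ they have two properties.

- **(P1)** Each color has exactly one positive function, except that at most one color has two. The exception occurs only if $t$ lies in a gap.
- **(P2)** The indices $l$ of the positive functions, over all colors, lie in a set of two consecutive integers.

**Proof of Proposition 2.** Put
$$\chi_{j,l}(x)=\prod_{i=1}^n\theta_{l_i}^{\kappa_i}(x_i),\qquad \kappa_i=(j,\ l_1\bmod2,\dots,\ l_{i-1}\bmod 2).$$
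Summing over $l_n,\dots,l_1$, in this order, gives $1$. The periodicity and point (b) are immediate.

Call a string $(j,l_1,\dots,l_i)$ *alive* at $x$ if the first $i$ factors are positive. There are $R$ alive strings for $i=0$. By (P2), distinct alive strings of equal length determine distinct colors for the next factor. By (P1), step $i$ therefore increases the number of alive strings by at most one, and only if $x_i$ lies in a gap. This proves (c). $\square$

**Definition 4.** For a smooth $1$-periodic function $\psi$ and $q\in\mathbb P_m$, put
$$T_x(q)=q(x)-\frac1{m!}\sum_{i=1}^n\psi(x_i)\,\partial_i^mq .$$
A *template with defect $\psi$* is a family of pairs $(\varphi_\iota,\lambda_\iota)$, where $\varphi_\iota\ge0$ is smooth with compact support in $\mathbb R^n$ and $\lambda_\iota$ is a linear functional on $\mathbb P_m$ with $\lambda_\iota(1)\ge0$, such that
$$\sum_\iota\lambda_\iota(q)\varphi_\iota(x)=T_x(q)\qquad(q\in\mathbb P_m,\ x\in\mathbb R^n). \tag{5}$$
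The family must consist of the translates of finitely many pairs by the vectors $\nu\in12\mathbb Z^n$. Here translation replaces $\varphi$ by $\varphi(\cdot-\nu)$ and $\lambda$ by $q\mapsto\lambda(q(\cdot+\nu))$. The overlap of a template is the largest number of $\varphi_\iota$ that are positive at one point.

A *moving basis* is a continuous family of bases $(b_1^s,\dots,b_R^s)$ of $\mathbb P_m$, $s\in\mathbb R^n$, with $b_j^{s+\nu}(\xi+\nu)=b_j^s(\xi)$ for $\nu\in12\mathbb Z^n$. Its coordinate functionals are denoted by $\lambda_j^s$. We call $s=l/K$ *active* at $x$ if $\chi_{j,l}(x)>0$ for some $j$.

**Lemma 3.** *Fix a moving basis and $\varepsilon>0$. If $K$ is large enough and $\sup|\psi|$ is small enough, then for every gap system with $G_l\subset[l/K-2,l/K+2]$ the equations*
$$\sum_j w_j(x)\sum_l\chi_{j,l}(x)\lambda_j^{l/K}(q)=T_x(q),\qquad q\in\mathbb P_m, \tag{6}$$
*have a unique solution. It is smooth and $12\mathbb Z^n$-periodic, and $|w_j(x)-b_j^s(x)|\le\varepsilon$ for every $j$ and every $s$ active at $x$.*

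*Proof.* Fix $s$ active at $x$ and test (6) on the basis $b^s$. This gives
$$\sum_jw_j(x)\Gamma_{jj'}=T_x(b_{j'}^s),\qquad \Gamma_{jj'}=\sum_l\chi_{j,l}(x)\,\lambda_j^{l/K}(b_{j'}^s).$$
By (P2), only indices with $|l/K-s|_\infty\le1/K$ contribute. The function $(s',s)\mapsto\lambda_j^{s'}(b_{j'}^s)$ is continuous, is invariant under simultaneous translation by $12\mathbb Z^n$, and equals $\delta_{jj'}$ for $s'=s$. Hence $\Gamma$ tends to the identity as $K\to\infty$, uniformly in $x$, $s$ and the gaps.

Since $|x-s|_\infty\le3$, the numbers $b_{j'}^s(x)$ and $\partial_i^mb_{j'}^s$ are uniformly bounded. Thus $T_x(b_{j'}^s)=b_{j'}^s(x)+O(\sup|\psi|)$, and the estimate follows. Smoothness follows from Cramer's rule, and periodicity from uniqueness. $\square$

Apply Lemma 3 to the basis $b_j(\xi-s)$ of Section 3, with regular gaps and $\psi=0$. Every active $s$ satisfies $|x-s|_\infty<1/K$, so $w_j\to1/R$ uniformly as $K\to\infty$. We obtain the following.

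**Corollary 1.** *For large $K$, the pairs $(\varphi_{j,l},\lambda_j^{l/K})$ of Section 3 form a template with defect $0$ and overlap at most $R+n$.*

To save $n$ rules, we shall place all gaps near the integers and switch off one layer near each wall $x_i\in\mathbb Z$. This requires a moving basis containing the $m$-th power of the distance to each nearby wall.

**Lemma 4.** *Let $m\ge2$. There is a moving basis with the following properties, for all $k\in\mathbb Z^n$ and $s\in\prod_i[k_i-1,k_i]$.*

*a. There are distinct indices $j(1,k),\dots,j(n,k)$ and signs, independent of $s$, such that $b^s_{j(i,k)}=\pm(\xi_i-k_i)^m$.*

*b. For every other $j$ and $|x-k|_\infty\le\frac12$, one has $|b_j^s(x)|\ge2^{-m}$ and $\lambda_j^s(1)\,b_j^s(x)\ge0$.*

*c. If $s_i$ is an integer, then $\lambda^s_{j(i,k)}(1)=0$.*

*Proof.* Put
$$t_i=s_i-k_i+1\in[0,1],\qquad Y_i=\xi_i-k_i,\qquad Z_i=\xi_i-s_i+1,$$
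and let $F_1=Z_1^{m-2}$ and $F_i=Z_1Z_i$ for $i\ge2$. Start from the basis $\{Z^\alpha\}_{|\alpha|\le m}$. Its $3n$ members $Z_i^m,Z_i^{m-1},F_i$ are distinct. For each $i$, replace these three by the triple $\Theta_i=(Y_i^m,A_i,B_i)$, where
$$
\begin{aligned}
m\text{ odd:}\quad&A_i=(1-t_i)(1+Y_i)^m+t_i(1-Y_i)^m,&&B_i=F_i;\\
m\text{ even:}\quad&A_i=(1-t_i)(1+Y_i)^m+t_iF_i,&&B_i=t_i(1-Y_i)^m+(1-t_i)F_i .
\end{aligned}
$$

*The new family is a basis.* Let $\mathcal S$ be its span. For odd $m$, the space $\mathcal S$ contains every $F_i$ and $Y_i^m$, and the coefficient of $Y_i^{m-1}$ in $A_i$ is $m$. Hence $\mathcal S=\mathbb P_m$.

For even $m$ we have
$$t_iA_i+(1-t_i)B_i=\big(t_i^2+(1-t_i)^2\big)F_i+t_i(1-t_i)\big(2Y_i^m+m(m-1)Y_i^{m-2}+\cdots\big), \tag{7}$$
where the dots stand for lower powers of $Y_i$. For $i=1$, removing the term in $Y_1^m$ leaves a polynomial in $\xi_1$ of degree $m-2$ with positive leading coefficient. The lower powers of $Z_1$ were retained, so $F_1\in\mathcal S$. In particular $1\in\mathcal S$, and $\mathcal S$ contains all polynomials of degree at most $m-2$ in any single variable.

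Now (7) gives $F_i\in\mathcal S$ for $i\ge2$. Consequently, for each $i$, the space $\mathcal S$ contains $(1+Y_i)^m$ or $(1-Y_i)^m$, and hence $Y_i^{m-1}$. Again $\mathcal S=\mathbb P_m$.

*The basis can be labeled continuously.* When $s_i=k_i$, the triple can be computed with $k_i$ and $t_i=1$, or with $k_i+1$ and $t_i=0$. The first result is the image of the second under the fixed map
$$\Pi(u_1,u_2,u_3)=(u_2,-u_1,u_3)\quad(m\text{ odd}),\qquad \Pi(u_1,u_2,u_3)=(u_2,u_3,u_1)\quad(m\text{ even}).$$
So the ordered triples $\Pi^{k_i}\Theta_i$, together with the retained monomials, depend continuously on $s\in\mathbb R^n$. Since $\Pi^{12}$ is the identity, they form a moving basis. It satisfies (a).

*Points (b) and (c).* If $|x-k|_\infty\le\frac12$, then $Z_i$ and $1\pm Y_i$ are at least $\frac12$ at $x$. Thus every $Z^\alpha$, $A_i$ and $B_i$ is at least $2^{-m}$ there. For $m\ge3$, the constant $1$ is a retained monomial. For $m=2$, formula (7) reads
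$$1=t_1A_1+(1-t_1)B_1-2t_1(1-t_1)Y_1^2 .$$
In both cases the assertions about $\lambda_j^s(1)$ follow, since $\lambda_j^s(1)b_j^s$ is unchanged when $b_j^s$ changes sign. $\square$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<\eta<\frac14$ put
$$\psi_\eta(t)=\sum_{a\in\mathbb Z}(t-a)^m\,\zeta\Big(\frac{t-a}{\eta}\Big).$$
Then $\sup|\psi_\eta|\le(2\eta)^m$. The derivatives of $\psi_\eta$ up to order $m$ are bounded independently of $\eta$, and they vanish at distance greater than $2\eta$ from $\mathbb Z$. Therefore
$$\|\psi_\eta\|_{W^{m,p}(0,1)}=O(\eta^{1/p}). \tag{8}$$

**Lemma 5.** *For $m\ge2$ and all small $\eta$, there is a template with defect $\psi_\eta$ and overlap at most $R$.*

*Proof.* Choose gaps with $G_l\subset(a-\eta,a+\eta)$ whenever $a\in\mathbb Z$ and $(a-1)K\le l<aK$. Apply Lemma 3 to the basis of Lemma 4, with $\psi=\psi_\eta$ and $\varepsilon=2^{-m-1}$.

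If $s$ is active at $x$, Proposition 2(b) gives, for $a\in\mathbb Z$,
$$s_i=a\ \Rightarrow\ a-\eta<x_i<a+1+\eta,\qquad a-1<s_i<a\ \Rightarrow\ |x_i-a|<\eta. \tag{9}$$
Let $k\in\mathbb Z^n$ satisfy $|x-k|_\infty\le\frac12$. By (9), every $s$ active at $x$ lies in $\prod_i[k_i-1,k_i]$. By Lemma 4(a), the polynomial $b^s_{j(i,k)}$ is the same for all these $s$. Testing (6) on it gives
$$w_{j(i,k)}(x)=b^s_{j(i,k)}(x)\Big(1-\zeta\Big(\frac{x_i-k_i}{\eta}\Big)\Big). \tag{10}$$
For every other $j$, Lemmas 3 and 4(b) show that $w_j(x)$ is nonzero and has the sign of $b_j^s(x)$.

*Overlap.* At most $R+d(x)$ functions $\chi_{j,l}$ are positive at $x$. If $x_i$ lies in a gap, then $w_{j(i,k)}(x)=0$ by (10). This switches off $d(x)$ distinct layers, each of which has a positive member at $x$. Hence at most $R$ products $w_j\chi_{j,l}$ are nonzero at $x$.

*Signs.* Fix $(j,l)$, and put $s=l/K$ and $U=\{\chi_{j,l}>0\}$. At every $x\in U$ with $w_j(x)\ne0$, the sign of $w_j(x)$ is that of $b_j^s(x)$. Moreover
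$$\lambda_j^s(1)\,w_j(x)\ge0 . \tag{11}$$
If $j$ is none of the $j(i,k)$, this follows from Lemma 4(b). If $j=j(i,k)$, then $|x_i-k_i|>\eta$ by (10), so $s_i$ is an integer by (9), and Lemma 4(c) applies.

We claim that $w_j$ does not take both signs on $U$. This is clear if $b_j^s$ has no zero in $U$, since $U$ is connected. Otherwise Lemma 4, applied at a zero, shows that $b_j^s=\pm(\xi_i-a)^m$ for some $i$ and some integer $a$. At any $x\in U$ with $|x_i-a|\le\eta$ we have $k_i=a$, hence $j=j(i,k)$, and (10) gives $w_j(x)=0$. By (9), the rest of $U$ lies on one side of the hyperplane $x_i=a$. This proves the claim.

Now take the pairs $(w_j\chi_{j,l},\lambda_j^{l/K})$. Discard those whose function vanishes identically, and change the sign of both members whenever the function is nonpositive. By (6) and (11), the result is a template. $\square$

**Lemma 6.** *There is a template with defect $0$ and overlap at most $\binom{n+m+1}{m+1}$ whose functions are products of nonnegative one-dimensional functions.*

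*Proof.* Use regular gaps and colors $(\kappa,a)$, where $0\le a\le m$ and $\kappa$ runs through the finitely many strings defined below. In one variable, the moving basis $(\xi-s+1)^a$ has coordinate functionals $q^{(a)}(s-1)/a!$. For each $\kappa$, the proof of Lemma 3 applies to the $m+1$ layers $\{\theta_l^{\kappa,a}\}_l$. For large $K$ it gives smooth periodic weights $w_a^\kappa$, close to $1$, such that
$$q(t)=\sum_{a=0}^m\sum_{l\in\mathbb Z}w_a^\kappa(t)\,\theta_l^{\kappa,a}(t)\,\frac{q^{(a)}(l/K-1)}{a!} \tag{12}$$
for all univariate $q$ of degree at most $m$.

For $|\alpha|\le m$ and $l\in\mathbb Z^n$ define
$$\varphi_{\alpha,l}(x)=\prod_{i=1}^nw_{\alpha_i}^{\kappa_i}(x_i)\,\theta_{l_i}^{\kappa_i,\alpha_i}(x_i),\qquad \lambda_{\alpha,l}(q)=\frac{D^\alpha q\big(l/K-(1,\dots,1)\big)}{\alpha!},$$
where $\kappa_i$ lists $\alpha_1,\dots,\alpha_{i-1}$ and the parities of $l_1,\dots,l_{i-1}$. Apply (12) in the first variable, then to each resulting term in the second variable, and so on. The terms with $|\alpha|>m$ vanish on $\mathbb P_m$, so (5) holds with $\psi=0$. Clearly $\lambda_{\alpha,l}(1)\ge0$.

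To count, call $(\alpha_1,l_1,\dots,\alpha_i,l_i)$ alive at $x$ if $\alpha_1+\dots+\alpha_i\le m$ and the first $i$ factors are positive. Give it a mass equal to the number of ways of completing $(\alpha_1,\dots,\alpha_i)$ to a multi-index with $|\alpha|\le m$. The total mass is $R$ for $i=0$. For $i=n$ it is the number of functions positive at $x$.

By (P1) and (P2), at step $i$ each alive string and each admissible $\alpha_i$ have exactly one continuation $l_i$, except that at most one such pair has two. The extra string has mass at most $\binom{m+n-i}{m}$. The overlap is therefore at most
$$\sum_{i=0}^n\binom{m+n-i}{m}=\binom{n+m+1}{m+1}.\qquad\square$$

## Appendix C

We now rescale the templates and complete the proofs. Fix a template with defect $\psi$, and divide $C$ into cells of side $\tau$. Retain the indices $\iota$ for which $\varphi_\iota(\cdot/\tau)$ is not identically zero on $C$. For each of them choose a cell $Q_\iota$ on which this function is not identically zero. Constants denoted by $c$ depend only on $n$, $m$ and the template.

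**Lemma 7.** *Let $f\in\mathcal C^m(C)$. Given $q_Q\in\mathbb P_m$ for each cell $Q$, put*
$$u(x)=\sum_\iota\lambda_\iota\big(q_{Q_\iota}(\tau\,\cdot)\big)\,\varphi_\iota(x/\tau),\qquad \delta=\max_Q\sup_Q|f-q_Q| .$$
*Then, for $0\le a\le m$ and $1\le p\le\infty$,*
$$\|u-f\|_{a,p}\le c\,\tau^{-a}\big(\delta+\tau^m\omega_f(\tau)\big)+\|f\|_{m,\infty}\|\psi\|_{W^{m,p}(0,1)} .$$

*Proof.* Up to translation there are finitely many pairs $(\lambda_\iota,Q_\iota/\tau)$, taken from a list independent of $\tau$. Equivalence of norms on $\mathbb P_m$ therefore gives
$$|\lambda_\iota(q(\tau\,\cdot))|\le c\sup_{Q_\iota}|q| . \tag{13}$$
Fix $x\in C$ and let $P$ be the Taylor polynomial of degree $m$ of $f$ at $x$. By (5), for all $z\in C$,
$$u(z)-P(z)=\sum_\iota\lambda_\iota\big((q_{Q_\iota}-P)(\tau\,\cdot)\big)\varphi_\iota(z/\tau)-\frac{\tau^m}{m!}\sum_i\psi(z_i/\tau)\,\partial_i^mf(x).$$
Apply $D^\alpha$ in $z$, with $|\alpha|\le a$, and set $z=x$. The left side becomes $D^\alpha(u-f)(x)$.

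A bounded number of terms of the first sum contribute, and their cells lie within $c\tau$ of $x$. On those cells $|q_{Q_\iota}-P|\le\delta+c\tau^m\omega_f(\tau)$ by Taylor's theorem. Together with (13), this gives the first term of the bound.

For the second sum, note that $1/\tau$ is an integer. Hence a $1$-periodic function of $x_i/\tau$ has the same $L^p$ norm on $C$ as the original function has on $(0,1)$. Since $\tau\le1$, summing over $\alpha$ gives the second term. $\square$

**Proof of Theorem 2(b) and (c).** It suffices to approximate each member $f$ of a basis of $F$ arbitrarily well with one rule base, and to extend linearly.

For (b) with $p=\infty$ use Corollary 1, and for (c) use Lemma 6. For (b) with $p<\infty$ and $m\ge2$ use Lemma 5, first choosing $\eta$ so that the defect term in Lemma 7 is as small as desired. This is possible by (8).

With the template fixed, let $q_Q$ be the Taylor polynomial of $f$ at the center of $Q$. Then $\delta\le c\tau^m\omega_f(\tau)$. So the first term in Lemma 7 tends to zero with $\tau$, as do the diameters of the supports. Fix a small $\tau$.

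For $\varrho>0$ define the concepts
$$\mu_\iota=(\lambda_\iota(1)+\varrho)\,\varphi_\iota(\cdot/\tau).$$
By (5) with $q=1$, their sum on $C$ is $1+\varrho\Phi$, where $\Phi=\sum_\iota\varphi_\iota(\cdot/\tau)$ is smooth and nonnegative. They form a smooth rule base with the required overlap and width, which is of product type in case (c). The function $u/(1+\varrho\Phi)$ is one of its models, and it tends to $u$ in $\mathcal C^m(C)$ as $\varrho\to0$.

It remains to prove (b) for $m=1$ and $p<\infty$. Take the hat functions $\phi_v$ of the standard triangulation of $\mathbb R^n$ with vertices $\tau\mathbb Z^n$, for $v\in C$. They sum to one on $C$ and have overlap $n+1$. The interpolant $\sum_vf(v)\phi_v$ tends to $f$ in $W^{1,p}$ as $\tau\to0$.

Fix a small $\tau$. Replace $\phi_v$ by a mollification of $\max(\phi_v-\varrho,0)$, at a scale so small that its support stays in $\{\phi_v>0\}$. As $\varrho$ and the scale tend to zero, these functions converge uniformly to $\phi_v$, and their gradients stay bounded and converge almost everywhere. The same holds on $C$ after division by their sum. Dominated convergence concludes the proof. $\square$

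**Proof of Theorem 3.** Equivalence of norms gives $\sup_Q|\nabla q|\le c\tau^{-1}\sup_Q|q|$ on $\mathbb P_m$. So there is $L=L(n,m)$ with the following property: if a cell $Q$ is split into $L^n$ equal subcubes, every $q\in\mathbb P_m$ satisfies $|q|\ge\frac12\sup_Q|q|$ throughout one of them.

Call the sample *balanced* if every subcube contains at least $\frac12N(\tau/L)^n$ sample points and every cell contains at most $2N\tau^n$. Under Assumption 1 the sample is balanced for large $N$, because $N\tau^n\to\infty$. Under Assumption 2, Chernoff's bound shows that it fails to be balanced with probability at most $c\tau^{-n}\exp(-N\tau^n/c)$. This is summable in $N$, because $N\tau^n/\log N\to\infty$. By the Borel–Cantelli lemma, with probability one the sample is balanced for all large $N$.

For a balanced sample and $q\in\mathbb P_m$,
$$\sup_Q|q|^2\le\frac{c}{N\tau^n}\sum_{x^{(i)}\in Q}q(x^{(i)})^2 .$$
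In particular $\hat q_Q$ is unique. Let $P_Q$ be the Taylor polynomial of $f$ at the center of $Q$. The vector of values of $\hat q_Q-P_Q$ at the sample points in $Q$ is the orthogonal projection of the vector with entries $(f-P_Q)(x^{(i)})+e_i$ onto a space of dimension $R$. Therefore
$$\sup_Q|\hat q_Q-f|^2\le c\Big(\tau^{2m}\omega_f(\tau)^2+\frac{\sigma^2\,\Xi_Q}{N\tau^n}\Big),$$
where $\Xi_Q$ is chi-square with $R$ degrees of freedom.

Since $\mathrm E\exp(\Xi_Q/4)=2^{R/2}$, Jensen's inequality gives
$$\mathrm E\max_Q\Xi_Q\le4\log(2^{R/2}\tau^{-n})\le c\log N .$$
Thus, with $q_Q=\hat q_Q$, the quantity $\mathrm E\,\delta^2$ is at most $c$ times the bracket in (2). Lemma 7, applied to the template of Corollary 1, yields (2).

Finally, $\lambda_j^s(1)=1$ for this template. Applying (13) to $\hat q_{Q(j,l)}-f(x)$ gives $|\beta_{j,l}-f(x)|\le c(\delta+\tau\|f\|_{1,\infty})$ for every $x$ in the support of the concept $(j,l)$. This is the property of the consequents stated in Section 3. $\square$

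**Proof of Theorem 1.** Suppose that $k<R_p$. For given sample points, $\mathcal B_N$ is the same for all targets. By Theorem 2(a), for every $N$ at least one of the finitely many targets $\xi^\gamma$, $|\gamma|\le m+1$, has $\mathrm E\|\hat h_N-\xi^\gamma\|^2_{m,p}\ge c_0^2$. Hence the estimator is not $p$-consistent.

Conversely, the LF estimate $\hat h_N$ has overlap at most $R_\infty$ and is $\infty$-consistent by Theorem 3. For the remaining assertions, apply Theorem 2(b) or (c) with $\varepsilon=1/N$, taking for $F$ the model space of the LF rule base. This space does not depend on the outputs, so neither do the resulting rule base and the map $S_N$. Moreover
$$\|S_N\hat h_N-f\|_{m,p}\le\Big(1+\frac1N\Big)\|\hat h_N-f\|_{m,\infty}+\frac1N\|f\|_{m,\infty}.$$
So $S_N\hat h_N$ is a $p$-consistent fuzzy estimator with the required properties. $\square$
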